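# Sharp Limits on Control Effort in Prescribed-Time Nash Equilibrium Seeking with Adaptive Edge Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feng and Hu reach the Nash equilibrium (NE) of a game at a prescribed time $T$, without global information, by multiplying consensus-based gradient play and an adaptive law for the edge gains by one unbounded function of time. We determine when designs of this form keep the control effort finite. The games have $C^2$ costs and a strongly monotone, Lipschitz pseudo-gradient, and the graphs are fixed, undirected and connected.

Scale the gradient play by $(T-t)^{-\alpha}$ with $\alpha>1$, and the usual quadratic adaptive law by $(T-t)^{-\beta}$. Then the inputs are bounded for all such games, graphs and initial states if and only if $\beta\ge3\alpha$. The corresponding condition is $\beta\ge2\alpha$ for finite energy and $\beta>2\alpha-1$ for integrability. We find the exact threshold for every $L^q$ norm and every power $p\ge1$ in the adaptive law. The counterexamples have two players.

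When the two scalings coincide, no choice of scaling works. For the quadratic law, any connected graph, any positive initial gains and any bounded set of initial states, there is a game in which every player travels an infinite distance from every state of the set. We also characterize the nondecreasing, locally Lipschitz laws vanishing at consensus that avoid this. None of them gives bounded inputs in all games.

**Index Terms**—Noncooperative game, NE seeking, prescribed-time convergence, adaptive gain, control effort, lower bound.

## I. Introduction

In distributed NE seeking, each player follows its own partial gradient and estimates the other actions by consensus. The consensus gain has to exceed a threshold that depends on the whole game and the whole graph. Adaptive gains remove the need to know that threshold, and a time transformation compresses the resulting motion into an interval $[0,T)$. This paper asks whether the compressed motion can be produced by finite inputs.

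*Related literature:* Gadjov and Pavel [2] analyzed gradient play with a static consensus gain. Adaptive gains were developed by De Persis and Grammatico [3], Bianchi and Grammatico [4], and Ye and Hu [5]. Time-varying gains for prescribed-time control appear in [6]. Feng and Hu [1] multiply both the gradient play and a quadratic edge-adaptive law by $c+1/(T-t)$, and prove convergence at time $T$ on a fixed connected graph. Later designs use several time scales. Qian [7] puts a second time-varying factor in the update of node gains, and Mudrik et al. [8] scale an observer faster than the optimization. Weighting an adaptive law in time is an older idea of Ilchmann and Owens [9].

The closest negative results come from adaptive control. Townley [10] showed that an adaptive parameter can converge to a non-stabilizing value from an open set of initial conditions. Rokni Lamooki, Townley and Osinga [11] classified such behavior for plants of low order. Our constructions use this idea of a gain that stalls. Limits of prescribed-time control under measurement noise are studied in [12], whereas our model has no noise.

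*Research gap:* The Lyapunov argument for a quadratic adaptive law shows that the error is square integrable in the transformed time. This is enough for convergence, but it does not control the error once it is multiplied by an unbounded gain. We know of no earlier result that decides whether a better analysis could close this gap, or how fast the gains must adapt.

The contributions are as follows.

- For power-law scalings with $\alpha>1$ and power-law adaptation, Theorem 1 gives a necessary and sufficient condition for inputs in $L^q$. Necessity rests on a lemma that builds a two-player game around a prescribed error profile, which may contain infinitely many bursts.
- For an arbitrary common scaling and positive initial gains, Theorem 2 gives lower bounds on every connected graph. They hold for every player and for all initial states in a given ball. In particular, the adaptive algorithm of [1] can require non-integrable inputs, and changing its time transformation does not help.

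Section II fixes notation and Section III states the problem. Section IV contains the results and proofs, Section V applies them, and Section VI concludes.

## II. Preliminaries

### A. Notation

Norms are Euclidean, $1_N$ is the vector of ones, and $\mathrm i^2=-1$. The symbols $\otimes$ and $\circ$ denote the Kronecker and entrywise products, $v^H$ is the conjugate transpose, and $a_+=\max\{a,0\}$. We set $1/\infty=0$. Positive constants $c,C$ may change from line to line.

### B. Graph Theory

**Assumption 1.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is fixed, undirected and connected, and has $N\ge2$ nodes.

Let $\mathcal N_i$ be the set of neighbors of $i$, and let $\lambda_2$ be the algebraic connectivity for unit weights. The Laplacian with weights $\kappa_{ij}=\kappa_{ji}$ is $\mathcal L_\kappa$. Fixed edge weights can be absorbed in the gains below and are omitted.

## III. Problem Formulation

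### A. Noncooperative Game over Networks

Player $i$ chooses $x_i\in\mathbb R^{n_i}$ and has cost $J_i(x)$. The pseudo-gradient is $F=\operatorname{col}(\nabla_iJ_i)$.

**Assumption 2.** Each $J_i$ is $C^2$, and $F$ is $\varepsilon$-strongly monotone and $\iota$-Lipschitz for some $\varepsilon,\iota>0$.

Each cost is then strongly convex in the player's own action, so the assumptions on the game in [1] hold. The unique NE $x^*$ is the zero of $F$.

Player $i$ keeps an estimate $\mathbf x^i$ of the whole profile. Its $i$th block, $\mathcal R_i\mathbf x^i=x_i$, is the actual action. We study

$$
\begin{aligned}
\dot{\mathbf x}^i&=-\mu(t)\Big[\mathcal R_i^T\nabla_iJ_i(\mathbf x^i)+\sum_{j\in\mathcal N_i}\kappa_{ij}(\mathbf x^i-\mathbf x^j)\Big],\\
\dot\kappa_{ij}&=\nu(t)\,\gamma_{ij}\,g(d_{ij}),\qquad d_{ij}=\|\mathbf x^i-\mathbf x^j\|.
\end{aligned}\tag{1}
$$

Here $\gamma_{ij}=\gamma_{ji}>0$ and $\kappa_{ij}(0)=\kappa_{ji}(0)\ge0$. The functions $\mu,\nu$ are positive and continuous on $[0,T)$, with $\int_0^T\mu=\infty$. The function $g$ is nondecreasing and locally Lipschitz on $[0,\infty)$, with $g(0)=0$. The fully distributed algorithm of [1] has $\mu=\nu=c+1/(T-t)$ and $g(r)=r^2$.

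### B. Main Objective

The players are integrators, so the input of player $i$ is $u_i=\dot x_i$.

**Problem 1.** Given $q\in[1,\infty]$, find the designs $(\mu,\nu,g)$ for which every solution of (1), under Assumptions 1 and 2, reaches the NE at time $T$ with all $u_i\in L^q(0,T)$.

The norm may depend on the game and the initial state. The cases $q=1,2,\infty$ measure distance traveled, energy and peak input.

**Remark 1.** Boundedness of a control signal is stated in [1, Theorem 2] for static gains, and asserted there for adaptive gains too. That signal is the bracket in (1), before multiplication by $\mu$. Problem 1 concerns the product, which is what the integrator receives.

## IV. Control Effort of Prescribed-Time NE Seeking

Introduce a time $s$ with $ds/dt=\mu$, and let a prime denote $d/ds$. Put $\mathbf e=\mathbf x-1_N\otimes x^*$. Let $\bar{\mathbf e}$ be the average of its blocks $\mathbf e^i$, and let $d=\|\mathbf e-1_N\otimes\bar{\mathbf e}\|$. With $\mathcal R=\operatorname{diag}(\mathcal R_i)$ and $\mathbf F=\operatorname{col}(\nabla_iJ_i(\mathbf x^i))$, system (1) becomes

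$$
\mathbf e'=-\mathcal R^T\mathbf F-(\mathcal L_\kappa\otimes I)\mathbf e,\qquad \kappa_{ij}'=\frac\nu\mu\,\gamma_{ij}\,g(d_{ij}).\tag{2}
$$

We will use the elementary bounds

$$
\|\mathbf F-F(x^*+\bar{\mathbf e})\|\le\iota d,\quad \|\mathbf F\|\le\iota\|\mathbf e\|,\quad \|\mathcal R\mathbf e-\bar{\mathbf e}\|\le d,\quad d_{ij}\le\sqrt2\,d.\tag{3}
$$

The first lemma is a variant of the standard estimate in [1], [2], [4].

**Lemma 1.** Under Assumptions 1 and 2, let $\kappa^*=(\iota+2\iota^2/\varepsilon+\varepsilon/(2N))/\lambda_2$. Then

$$
\|\mathbf e\|'\le-\frac{\varepsilon}{2N}\|\mathbf e\|+M,\qquad M=\sqrt2\sum_{\{i,j\}\in\mathcal E}(\kappa^*-\kappa_{ij})_+\,d_{ij}.
$$

In particular, solutions of (1) exist on $[0,T)$.

*Proof.* By (3),

$$
(\mathcal R\mathbf e)^T\mathbf F\ge\varepsilon\|\bar{\mathbf e}\|^2-2\iota d\|\bar{\mathbf e}\|-\iota d^2\ge\frac\varepsilon2\|\bar{\mathbf e}\|^2-\Big(\iota+\frac{2\iota^2}\varepsilon\Big)d^2 .
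$$

Also $\sum\kappa_{ij}d_{ij}^2\ge\kappa^*\lambda_2d^2-M\|\mathbf e\|$. Add the two inequalities and use $\|\mathbf e\|^2=N\|\bar{\mathbf e}\|^2+d^2$. Since $M\le C\|\mathbf e\|$, no solution escapes at a finite $s$. ∎

### A. Exact Thresholds for Two Time Scalings

In this subsection,

$$
\mu=(T-t)^{-\alpha},\qquad \nu=(T-t)^{-\beta},\qquad g(r)=r^p,\tag{4}
$$

with $\alpha>1$, $\beta\in\mathbb R$ and $1\le p<\infty$. Take $s=(T-t)^{1-\alpha}/(\alpha-1)$, which starts at some $s_0>0$, and put

$$
w=\frac{\beta-\alpha}{\alpha-1},\qquad a=\frac{\alpha(1-1/q)}{\alpha-1}.
$$

Then $\nu/\mu$ is a constant multiple of $s^w$, and a change of variables gives

$$
u_i\in L^q(0,T)\iff s^ax_i'\in L^q(s_0,\infty).\tag{5}
$$

We first construct solutions with a prescribed speed. Two definitions describe the speeds that we can prescribe.

A *track* is a smooth unit-speed curve $\Gamma=(U,V):[0,\infty)\to\mathbb R\times[0,2]$ such that $U\to-\infty$, each derivative of $\Gamma$ is bounded, and

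$$
\|\Gamma(\ell)-\Gamma(\tilde\ell)\|\ge c\min\{1,|\ell-\tilde\ell|\}.
$$

A *schedule* is a smooth function $\ell(s)$, defined for large $s$, with $\ell\to\infty$, $\ell'>0$ and $\ell'\to0$. We also require that $\ln s$ and $\ln\ell'$, as functions of $\ell$, have bounded derivatives of each positive order.

**Lemma 2.** Given a track and a schedule, put $\rho(s)=\exp U(\ell(s))$, and suppose that $\int^\infty s^w\rho^p\,ds<\infty$. Let $\gamma_{12},\kappa_0>0$. Then there is a two-player game with actions in $\mathbb R^4$ that satisfies Assumption 2 with $\iota/\varepsilon\le8$ and has the following property. Some solution of (1), (4) with initial gain $\kappa_0$ converges to the NE and satisfies $\|x_i'\|\ge c\rho$ for $i=1,2$ and all large $s$.

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. Let $k\in[\kappa_0,2\kappa_0]$ and $h\in(0,1]$ be parameters. We look for costs

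$$
J_1(x_1,x_2)=k\big[\tfrac12\|x_1\|^2-3\langle x_1,\mathrm ix_2\rangle-H(x_1,x_2)\big],\qquad J_2(x_1,x_2)=J_1(x_2,x_1),
$$

and a solution $\mathbf x^1=(X,Y)$, $\mathbf x^2=(Y,X)$. For a constant $\gamma_0>0$, equations (2) become

$$
\begin{aligned}
X'&=-k\,[X-3\mathrm iY-\nabla_1H(X,Y)]-\kappa(X-Y),\\
Y'&=\kappa(X-Y),\qquad \kappa'=\gamma_0s^w\|X-Y\|^p.
\end{aligned}\tag{6}
$$

*Step 1: the trajectory.* For large $s$, evaluate $U,V$ at $\ell(s)$ and define

$$
\begin{aligned}
Y&=he^{\mathrm iks}\,(e^{U},e^{U+V}),\qquad X=Y+Y'/\kappa,\\
\kappa^{p+1}&=k^{p+1}-(p+1)\gamma_0\int_s^\infty\sigma^w\|Y'(\sigma)\|^p\,d\sigma .
\end{aligned}
$$

The last two equations of (6) then hold.

Call a function *negligible* if it and each of its $\ell$-derivatives tend to zero as $\ell\to\infty$, uniformly in $(k,h)$. By the definition of a schedule, $\ell'$ is negligible. Hence $d/ds=\ell'\,d/d\ell$ preserves negligibility. We have $Y_j'=\zeta_jY_j$ for $j=1,2$, where $\zeta_j-\mathrm ik$ is negligible.

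The function $G=s^w\rho^p/\ell'$ is integrable in $\ell$, and $\ln G$ has bounded $\ell$-derivatives. Therefore $G$ is negligible. Since

$$
\frac{d\kappa^{p+1}}{d\ell}=(p+1)\gamma_0h^p\,G\,\big(|\zeta_1|^2+e^{2V}|\zeta_2|^2\big)^{p/2},
$$

the function $\kappa-k$ is negligible too. It follows that $X_j/Y_j\to1+\mathrm i$ and $X_j'/Y_j\to\mathrm ik(1+\mathrm i)$. So the trajectory tends to zero, and $\|X'\|\ge kh\rho$ for large $s$.

The first equation of (6) is equivalent to $\nabla_1H(X,Y)=(\phi_1Y_1,\phi_2Y_2)$, where

$$
k\phi_j=\frac{\zeta_j^2+\zeta_j'}{\kappa}+\Big(2+\frac k\kappa-\frac{\kappa'}{\kappa^2}\Big)\zeta_j+k(1-3\mathrm i).
$$

The right side vanishes when $\zeta_j=\mathrm ik$, $\kappa=k$ and $\zeta_j'=\kappa'=0$. Hence $\phi_1$ and $\phi_2$ are negligible.

*Step 2: the game.* A track has a tubular neighborhood of fixed width, in which arclength and signed distance are coordinates with bounded derivatives. Fix a large $\hat s>s_0$. Multiply $\phi_j$ by a translate of a fixed smooth step, rising from 0 to 1 on $[\ell(\hat s)-1,\ell(\hat s)]$. Extend the product constantly along normals, and cut it off inside the tube.

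This gives smooth functions $\Phi_j:\mathbb R^2\to\mathbb C$, supported in $\mathbb R\times[-1,3]$, with $\Phi_j(\Gamma(\ell(s)))=\phi_j$ for $s\ge\hat s$. Their derivatives of order at most two tend to zero as the first argument tends to $-\infty$. They are uniformly small when $\hat s$ is large.

Let $\chi$ be smooth, equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. For $x,y\in\mathbb C^2$ set

$$
f_j(y)=\Phi_j\big(\ln|y_1/h|,\ \ln|y_2/y_1|\big)\,y_j,\qquad H(x,y)=\chi\big(\|x\|/\|y\|\big)\,\langle x,f(y)\rangle,
$$

with $H=0$ if $y_1y_2=0$.

On the support of $H$, the numbers $|y_1|$, $|y_2|$ and $\|(x,y)\|$ are comparable. So $H$ is smooth away from the origin. For $j\le2$, its derivatives of order $j$ are at most $C\|(x,y)\|^{2-j}$ times the size of $\Phi$ and its first two derivatives at the corresponding point. The constant $C$ is absolute. Thus $H$ is $C^2$ and vanishes to second order at the origin.

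Choose $\hat s$, independently of $(k,h)$, so that $\|\nabla^2H\|\le1/4$ everywhere and $\|X\|<2\|Y\|$ for $s\ge\hat s$. Then (6) holds for $s\ge\hat s$.

The linear part of $F/k$ is the identity plus a skew-symmetric map, and has norm $\sqrt{10}$. The remainder is $\frac12$-Lipschitz. So Assumption 2 holds with $\varepsilon=k/2$ and $\iota=4k$, and $x^*=0$.

*Step 3: the initial gain.* Continue the solution backward from $\hat s$. At $\hat s$ we have $\|\mathbf e\|=O(h)$ and $0<k-\kappa=O(h^p)$. While $\kappa\in[k/2,k]$, we have $\|\mathbf e'\|\le6k\|\mathbf e\|$.

For one small $h$ and all $k$, the solution therefore extends to $s_0$ with $\kappa(s_0)\in[k/2,k]$. This value depends continuously on $k$. It is at most $\kappa_0$ for $k=\kappa_0$ and at least $\kappa_0$ for $k=2\kappa_0$. Hence it equals $\kappa_0$ for some $k$. ∎

**Theorem 1.** Consider (1), (4) with $\alpha>1$, $1\le p<\infty$ and $1\le q\le\infty$, and the condition

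$$
\begin{cases}\beta>1+p\,(\alpha-1/q),& q<p,\\[2pt] \beta\ge\alpha+p\,\alpha\,(1-1/q),& q\ge p.\end{cases}\tag{7}
$$

1) If (7) holds, then under Assumptions 1 and 2 every solution converges to the NE as $t\to T$, has bounded gains, and satisfies $\dot{\mathbf x}\in L^q(0,T)$.

2) Suppose that (7) fails, and fix any $T,\gamma_{12},\kappa_{12}(0)>0$. Then there are a two-player game satisfying Assumption 2 with $\iota/\varepsilon\le8$, and an initial state, for which neither input belongs to $L^q(0,T)$.

*Proof.* In terms of $a$ and $w$, condition (7) reads

$$
a+\frac1q<\frac{w+1}p\quad(q<p),\qquad\qquad a\le\frac wp\quad(q\ge p).\tag{8}
$$

*Sufficiency.* Condition (8) implies $w\ge0$. Each function $(\kappa^*-\kappa_{ij})_+^p\,\kappa_{ij}'$ is integrable, so $s^{w/p}M\in L^p$. By Lemma 1, $E=s^{w/p}\|\mathbf e\|$ satisfies

$$
E'\le-\frac{\varepsilon}{4N}E+s^{w/p}M
$$

for large $s$. Convolution with the exponential kernel gives $E\in L^p\cap L^\infty$ and $E\to0$.

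Since $\kappa_{ij}'\le CE^p$, the gains are bounded. Thus $\|\mathbf e'\|\le C\|\mathbf e\|$, and $s^{w/p}\mathbf e'\in L^p\cap L^\infty$. If $q\ge p$, this gives $s^a\mathbf e'\in L^q$ at once. If $q<p$, it follows from Hölder's inequality, because (8) says that $s^{a-w/p}\in L^{pq/(p-q)}$. Now change variables as in (5).

*Necessity.* By Lemma 2 and (5), it is enough to find a track and a schedule with $s^w\rho^p\in L^1$ and $s^a\rho\notin L^q$.

Suppose first that $q\le p$. Take $\Gamma(\ell)=(-\ell,0)$ and $\ell=(a+1/q)\ln s+(1/q)\ln\ln s$. Then

$$
(s^a\rho)^q=\frac1{s\ln s},\qquad s^w\rho^p=s^{\,w-p(a+1/q)}(\ln s)^{-p/q}.
$$

The first function is not integrable. Since (8) fails, the exponent of $s$ in the second is at most $-1$ if $q<p$, and less than $-1$ if $q=p$. So the second is integrable.

Now suppose that $q>p$. Then $a>w_+/p$. Choose $a_1\in(0,a)$ and $\delta\in(0,1)$ with $w_++\delta<pa_1$, and take $\ell=s^{1-\delta}$. We build a track on which $\rho$ has peaks of height $s_j^{-a_1}$ at widely separated times $s_j$.

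Regard $U$ as height, and start at $(0,0)$. Stage $j\ge1$ consists of the following moves.

1. Descend a length $A_j$ on the line $V=0$, and make a U-turn to $V=1$.
2. Ascend a length $B_j$ on $V=1$, and make a U-turn to $V=2$.
3. Descend a length $B_j+10$ on $V=2$, and return to $V=0$ along a descending arc.

The three connecting arcs are translates of fixed embedded arcs that join the lines smoothly. Each U-turn stays between its two lines, has endpoints of equal height, and overshoots that height by at most 1. If $B_j\ge10$ and $A_j-B_j\ge10$, nonadjacent pieces stay uniformly apart and $U\to-\infty$. So the curve is a track.

We require the ascent of stage $j$ to end at arclength $\ell_j=s_j^{1-\delta}$ and height $U_j=-a_1\ln s_j$. Given the earlier stages, this means

$$
A_j+B_j=s_j^{1-\delta}+\text{const},\qquad A_j-B_j=a_1\ln s_j+\text{const}.
$$

Both size conditions hold when $s_j\ge2^j$ is large enough.

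Put $\ell_0=U_0=0$. The curved pieces between successive peaks have bounded length, so

$$
U(\ell)\le C+\sup_{j\ge0}\,(U_j-|\ell-\ell_j|).
$$

Consequently,

$$
\int_1^\infty s^w\rho^p\,ds\le C\int_1^\infty\ell^{\frac{w_++\delta}{1-\delta}}e^{pU(\ell)}\,d\ell\le C+C\sum_{j\ge1}s_j^{\,w_++\delta-pa_1}<\infty .
$$

On the other hand, $|\rho'/\rho|\le1$ for $s\ge1$. So $s^a\rho\ge s_j^{a-a_1}/e$ on $[s_j,s_j+1]$, and $s^a\rho\notin L^q$. ∎

**Remark 2.** For two players, the node-gain law of [3], [4] coincides with the quadratic edge law, the edge gain being the sum of the two node gains. Part 2 with $p=2$ therefore applies to that law when it is scaled as in (4).

**Remark 3.** For $\alpha=1$ and $q>1$, no gain law solves Problem 1. Take $J_i=\varepsilon x_i^2/2$, and let all entries of $\mathbf x(0)$ equal 1. For any nonnegative gains, the comparison principle keeps all entries at least $(1-t/T)^\varepsilon$. Convergence with $u_i\in L^q$ would give $|x_i|=O((T-t)^{1-1/q})$, which is false for $\varepsilon<1-1/q$.

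### B. A Common Time Scaling on an Arbitrary Graph

We now take $\nu=\mu$, as in [1], with $\mu$ arbitrary and $s=\int_0^t\mu$. Lemma 2 produces one solution on one graph. A different construction gives lower bounds on every graph and for a whole ball of initial states.

Assume that the initial gains are positive, and put $\lambda_*=\lambda_2\min\kappa_{ij}(0)$. The pseudoinverse $Q=\mathcal L_\kappa^+$ stays in the compact set

$$
\mathcal Q=\{Q=Q^T:\ 0\preceq Q\preceq I/\lambda_*,\ Q1_N=0\}.
$$

Actions will be scalar. Define

$$
\begin{gathered}
v_1=(1,0,\dots,0)^T,\qquad v_2=(0,1,\dots,1)^T/\sqrt{N-1},\qquad \omega=v_1+\mathrm iv_2,\\
S=v_1v_2^T-v_2v_1^T,\qquad P=I-v_1v_1^T-v_2v_2^T,\qquad A=S+P.
\end{gathered}
$$

The matrix $A$ is orthogonal, $A\omega=\mathrm i\omega$, and the eigenvalues $\pm\mathrm i$ are simple. For the linear game $F(x^*+\xi)=b(A+b\theta I)\xi$, the error equation is $\mathbf e'=W\mathbf e$, where

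$$
W=-\mathcal L_\kappa\otimes I-b\mathcal B,\qquad \mathcal B=\operatorname{diag}\big(\mathcal R_i^T\mathcal R_i(A+b\theta I)\big).
$$

The next lemma finds an oscillating mode whose stability depends on the gains.

**Lemma 3.** For $Q\in\mathcal Q$, $\theta\in[0,1/\lambda_*]$ and small $b\ge0$, there are smooth functions $l\in\mathbb C^{N^2}$ and $\Lambda\in\mathbb C$ of $(Q,\theta,b)$ such that $W^Tl=(b/N)\Lambda l$ whenever $Q=\mathcal L_\kappa^+$. Uniformly in $(Q,\theta)$,

$$
l=1_N\otimes\omega+O(b),\qquad \Lambda=\mathrm i+O(b),\qquad \operatorname{Re}\Lambda=b\Big(\frac{Q_{11}}{N-1}-\theta\Big)+O(b^2).
$$

*Proof.* Write $l=1_N\otimes\tilde\omega+b\psi$, and consider the equations

$$
\psi=-(Q\otimes I)\big(\mathcal B^T+\tfrac\Lambda NI\big)l,\qquad (A^T+b\theta I)\mathcal Rl+\Lambda\tilde\omega=0,\qquad \omega^H\tilde\omega=2 .
$$

By the first, the blocks of $\psi$ sum to zero. The second then says that the blocks of $(\mathcal B^T+\frac\Lambda NI)l$ sum to zero. Multiplying the first by $b\mathcal L_\kappa\otimes I$ now gives the eigenvector equation.

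At $b=0$, a solution is $\tilde\omega=\omega$, $\Lambda=\mathrm i$, with $\psi$ given by the first equation. It satisfies $\mathcal R\psi=(Q\circ S-Q\circ P)\omega$. The Jacobian in $(\psi,\tilde\omega,\Lambda)$ is block triangular there. It is invertible because $-\mathrm i$ is a simple eigenvalue of $A^T$. The implicit function theorem applies uniformly on the compact parameter set.

Multiplying the second equation by $\omega^H$ gives

$$
\Lambda=(\mathrm i-b\theta)\big(1+\tfrac b2\,\omega^H\mathcal R\psi\big).
$$

The number $\omega^H(Q\circ P)\omega$ is real, while

$$
\omega^H(Q\circ S)\omega=\frac{2\mathrm i}{N-1}\sum_{j\ge2}Q_{1j}=-\frac{2\mathrm i\,Q_{11}}{N-1}.
$$

The expansion of $\operatorname{Re}\Lambda$ follows. ∎

**Theorem 2.** Let Assumption 1 hold and let $\nu=\mu$. Let $g$ be nondecreasing and locally Lipschitz, with $g(0)=0$. Fix $\gamma_{ij}>0$, initial gains $\kappa_{ij}(0)>0$, and $R>0$.

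1) If $\liminf_{r\downarrow0}g(r)/r>0$, then in every game satisfying Assumption 2, every solution reaches the NE at time $T$ with integrable inputs.

2) If $\liminf_{r\downarrow0}g(r)/r=0$, there is a game with scalar actions, satisfying Assumption 2 and independent of $\mu$, in which every solution with $\|\mathbf x(0)\|\le R$ has
$$\int_0^T|u_i|\,dt=\infty\qquad\text{for every player } i.$$
If $g(r)=O(r^2)$ at zero, the costs can be chosen with Lipschitz Hessians.

3) In either case, let $\Delta(t)>0$ tend to zero as $t\to T$. There is a game with scalar actions, satisfying Assumption 2, in which every solution with $\|\mathbf x(0)\|\le R$ has $\int_t^T|u_i|\ge\Delta(t)$ for every $i$ and all $t$ close to $T$. In particular, the game can be chosen so that none of these inputs belongs to any $L^q$ with $q>1$.

*Proof.* In part 1 we have $g(r)\ge c\min\{r,1\}$, so $d_{ij}\le Cg(d_{ij})(1+\|\mathbf e\|)$. Each $(\kappa^*-\kappa_{ij})_+\kappa_{ij}'$ is integrable, so $M\le M_1(s)(1+\|\mathbf e\|)$ with $M_1\in L^1$. Lemma 1 and Gronwall's inequality show that $\mathbf e$ is bounded. Hence $M\in L^1$, and then $\mathbf e\in L^1$ and $\mathbf e\to0$. Since $g$ is locally Lipschitz, the gains are bounded. Thus $\mathbf e'\in L^1$.

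For parts 2 and 3, we add a damping term to the linear game. It fades near the NE, but it makes the error too small for the gains ever to stabilize the oscillating mode.

*Step 1: the game.* Let $m=1/2$. If $g(r)=O(r^2)$, we also allow $m=1$. In both cases $g(r)\le Kr^{2m}$ on $[0,1]$ for some $K$. Let $\eta$ be smooth and positive on $(0,\infty)$, with

$$
\eta(0^+)=0,\qquad \eta=\tfrac14\ \text{ on }[r_0/2,\infty),\qquad 0\le r\,\frac{d\eta}{dr}\le m\eta.\tag{9}
$$

Put $x^*=-(6R/\delta)v_1$ and

$$
J_i(x^*+\xi)=b\Big[\tfrac12(A_{ii}+b\theta)\xi_i^2+\xi_i\sum_{j\ne i}A_{ij}\xi_j+\int_0^{\|\xi\|}r\,\eta(r)\,dr\Big].
$$

Then $F(x^*+\xi)=b[A+(b\theta+\eta(\|\xi\|))I]\xi$. The Hessian of the integral lies between $0$ and $2\eta(\|\xi\|)I$, so it extends continuously to $\xi=0$. If $b\theta\le1/4$, Assumption 2 holds with $\varepsilon=b^2\theta$ and $\iota=2b$.

We will fix the parameters in the order $\delta,\theta,b,r_0,\eta$. They will satisfy $\delta\le1/(4\sqrt N)$, $\theta\le1/\lambda_*$, $b\le\min\{1,\lambda_*/4\}$ and $r_0<\min\{1,R\}$.

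*Step 2: an invariant cone.* Write $\xi=(I-P)\bar{\mathbf e}$ and $\xi^\perp=P\bar{\mathbf e}$. By (2) and (3),

$$
\frac Nb\bar{\mathbf e}'=-(A+\vartheta I)\bar{\mathbf e}+\varrho,\qquad d'\le-\lambda_*d+\|\mathbf F\|,\tag{10}
$$

where $\vartheta\in[0,1/2]$ is a scalar, $\|\varrho\|\le2d$, and $\|\mathbf F\|\le2b(\|\bar{\mathbf e}\|+d)$. Every solution with $\|\mathbf x(0)\|\le R$ starts inside the cone

$$
\|\xi^\perp\|\le\delta\|\xi\|,\qquad d\le\delta\|\xi\|/5 .
$$

In this cone $|(\ln\|\xi\|)'|\le b/N$, so $\xi$ does not vanish. On the first and second faces, respectively,

$$
\frac Nb\Big(\ln\frac{\|\xi^\perp\|}{\|\xi\|}\Big)'\le-1+\frac25+\frac{2\delta}5,\qquad \Big(\ln\frac d{\|\xi\|}\Big)'\le-\lambda_*+\frac{20b}\delta .
$$

Both bounds are negative for small $b$, so the cone is invariant.

*Step 3: the oscillating coordinate.* Evaluate $l$ and $\Lambda$ at the current gains, and set

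$$
z=l^T\mathbf e/N,\qquad r=|z|,\qquad y=\operatorname{Re}\Lambda .
$$

Then $z=\omega^T\xi+O(b)\|\xi\|$, and $|\omega^T\xi|=\|\xi\|$. For small $b$, the cone inequalities give $d_{ij}\le r$ and

$$
\|\mathbf e^i-v_1\operatorname{Re}z-v_2\operatorname{Im}z\|\le2\delta r.\tag{11}
$$

By (9), it follows that $|\eta(\|\mathbf e^i\|)/\eta(r)-1|\le2\delta$. Differentiating $z$ gives

$$
z'=\frac bN\Lambda z+\frac1N(l')^T\mathbf e-\frac bN\sum_il^i_i\,\eta(\|\mathbf e^i\|)\,\mathbf e^i_i .
$$

The sum equals $\eta(r)z\,(1+O(\delta)+O(b))$, and the constant in $O(\delta)$ depends only on $N$. Fix $\delta$ so that this relative error is at most $1/4$ for small $b$.

Since $Q'=-Q\mathcal L_{\kappa'}Q$, we have $\|l'\|+|\Lambda'|\le Cg(r)$. Hence

$$
\Big|\frac Nb\frac{z'}z-\Lambda+\eta(r)\Big|\le\frac{\eta(r)}4+C_1g(r),\qquad |y'|\le C_1g(r).\tag{12}
$$

The constant $C_1$ may depend on $b$, but not on $r_0$ or $\eta$.

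*Step 4: the transient.* Initially $r\ge R>r_0$. While $r\ge r_0$, (11) gives $\|\mathbf e^i\|\ge r_0/2$. The solution then coincides with one for the linear game with $\eta\equiv1/4$.

That game has $\varepsilon=b/4$ and $\iota=2b$, so its $\kappa^*$ is below the initial gains for small $b$. Lemma 1 gives $\|\mathbf e\|\le\|\mathbf e(0)\|e^{-bs/(8N)}$. Thus $r$ reaches $r_0$ at a first time $s_*$. By (10) and $\|\mathbf F\|\le2b\|\mathbf e\|$,

$$
\lambda_*\int_0^{s_*}d\,ds\le(1+16N)\|\mathbf e(0)\| .
$$

Because $g$ is locally Lipschitz, the gains at $s_*$ have an upper bound $\bar\kappa$ that is independent of $\theta,b,r_0,\eta$ and of the initial state in the ball. Then $\mathcal L_\kappa\preceq N\bar\kappa I$, so $Q_{11}\ge(N-1)/(N^2\bar\kappa)$ at $s_*$.

Fix $\theta=1/(2N^2\bar\kappa)$. Using Lemma 3, fix $b$ so small that all earlier requirements hold and

$$
|\Lambda-\mathrm i|\le\tfrac1{16}\ \text{ on }\mathcal Q,\qquad y(s_*)\ge\sigma:=b\theta/2 .
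$$

Note that $\sigma\le1/8$.

*Step 5: the mode is never stabilized.* Put $\eta_-(r)=\frac14(r/r_0)^m$. By (9), $\eta\ge\eta_-$ on $(0,r_0]$. On that interval $g\le16Kr_0^{2m}\eta_-^2$. We can therefore fix $r_0$ so small that

$$
C_1g(r)\le\frac{\sigma b}{16N}\,\eta_-(r)^2\qquad(0<r\le r_0).
$$

For $r\le r_0$, (12) now yields

$$
y-\tfrac32\eta(r)\le\frac Nb\frac{r'}r\le y-\tfrac12\eta(r),\qquad \operatorname{Im}\frac{z'}z\ge\frac b{2N}.\tag{13}
$$

In particular $r'<0$ at $r=r_0$, so $r\le r_0$ for all $s\ge s_*$. We claim that

$$
y>\sigma\big(\eta(r)+\eta_-(r)\big)\qquad(s\ge s_*).\tag{14}
$$

At $s_*$ the right side is $\sigma/2$, so (14) holds there. At a first time of equality we would have $y\le\eta/4$, and hence $r'/r\le-b\eta/(4N)$. The derivative of the left side minus the right side would then be at least

$$
-\frac{\sigma b}{16N}\eta_-^2+\sigma m\,\eta_-\frac{b\,\eta}{4N}>0 .
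$$

This is impossible, which proves (14).

*Step 6: distance traveled.* Let $s\ge s_*$ and $\tau=4\pi N/b$. By (13), $z$ makes a full turn on $[s,s+\tau]$, and $|r'/r|\le b/(2N)\le1/4$.

By (11), each $x_i-x_i^*$ is at least $r/(2\sqrt N)$ at one time in this interval and at most $-r/(2\sqrt N)$ at another. So $\int_s^{s+\tau}|x_i'|\ge c\,r(s)$. Integrating in $s$ gives

$$
\int_t^T|u_i|=\int_{s(t)}^\infty|x_i'|\ \ge\ \frac c\tau\int_{s(t)}^\infty r\qquad(s(t)\ge s_*).\tag{15}
$$

If $r$ does not tend to zero, the last integral is infinite because $r'$ is bounded. Both lower bounds then hold. So we may assume that $r\to0$.

*Step 7: choice of the damping.* For the last claim of part 2, take $m=1$ and a concave $\eta$ that is linear near zero. The integral in $J_i$ is then a multiple of $\|\xi\|^3$ near the NE, so the Hessians are Lipschitz. By (13) and (14), $r'\ge-Cr^2$. Hence $r\ge c/s$ for large $s$, and (15) is infinite.

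For the remaining claims take $m=1/2$ and $h=\sigma/4$. Choose a smooth nondecreasing $\varphi$ that equals $h$ on $(0,h^4]$, equals 1 on $[1,\infty)$, and satisfies $r\,d\varphi/dr\le\varphi/2$. This is possible because the required average slope of $\ln\varphi$ against $\ln r$ is $1/4$. For any radii with $r_1\le r_0/2$ and $r_{j+1}\le h^4r_j$, the function

$$
\eta(r)=\frac14\prod_{j\ge1}\varphi(r/r_j)
$$

satisfies (9). It has $\eta(r_j)=h^{j-1}/4$ and $\eta(h^4r_j)=h^j/4$.

In part 2, choose the radii so that $g(r_j)\le h^jr_j/j$. Let $s_2$ be the first time at which $r=h^4r_j$, and let $s_1$ be the last earlier time at which $r=r_j$. By (14), $y(s_1)\ge h^j$. Since $r'(s_2)\le0$, (13) gives $y(s_2)\le h^j/2$. By (12), $(s_2-s_1)\,C_1g(r_j)\ge h^j/2$. Therefore

$$
\int_{s_1}^{s_2}r\ge h^4r_j\,(s_2-s_1)\ge\frac{h^4j}{2C_1}.
$$

Since $j$ is arbitrary, (15) is infinite. No choice so far has involved $\mu$.

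In part 3, choose the radii so that $\Delta(t)\le h^j/j$ whenever $e^{-s(t)}\le r_j$. Then $\eta(e^{-s(t)})/\Delta(t)\to\infty$ as $t\to T$. We have $\liminf y\le0$, since otherwise (13) would make $r$ eventually increasing. Also $r(s)\ge e^{-s}$ for large $s$. By (12) and (14),

$$
C_1K\int_s^\infty r\ \ge\int_s^\infty|y'|\ \ge\ y(s)\ \ge\ \sigma\,\eta(e^{-s}).
$$

Together with (15), this proves the bound in part 3.

Finally, $u_i\in L^q$ with $q>1$ would imply $\int_t^T|u_i|=O((T-t)^{1-1/q})$. Taking $\Delta(t)=1/|\ln(T-t)|$ near $T$ excludes this for all such $q$. ∎

**Remark 4.** If $g(\|v\|)$ is differentiable at $v=0$, then $g(r)=o(r)$. Thus every law in (1) that is smooth in the disagreement vector falls under part 2. By contrast, a static gain above $\kappa^*$ gives exponential decay in $s$, so $\mu=(T-t)^{-2}$ yields bounded inputs. The obstruction comes from having to learn the gain.

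## V. Examples

**Example 1 (the adaptive algorithm of [1]).** Here $g(r)=r^2$ and $s=ct+\ln\frac T{T-t}$. Fix a connected graph, positive initial gains and a ball of initial states, and take the game with Lipschitz Hessians from Theorem 2.

All solutions converge at time $T$, by [1, Theorem 3]. For those starting in the ball, Step 7 gives

$$
\|\mathbf x(t)-1_N\otimes x^*\|\ge\frac{c_0}{|\ln(T-t)|}
$$

near $T$, for some $c_0>0$. Each action also has infinite total variation on $[0,T)$. Another common scaling changes the speed along this path, but not its length.

**Example 2 (choosing the second scaling).** For $\alpha>1$, Theorem 1 gives the following necessary and sufficient conditions in Problem 1.

| Requirement | $g(r)=r^2$ | $g(r)=r$ |
|---|---|---|
| Finite distance | $\beta>2\alpha-1$ | $\beta\ge\alpha$ |
| Finite energy | $\beta\ge2\alpha$ | $\beta\ge3\alpha/2$ |
| Bounded input | $\beta\ge3\alpha$ | $\beta\ge2\alpha$ |

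For instance, the quadratic law with $\mu=(T-t)^{-2}$ and $\nu=(T-t)^{-6}$ reaches the NE at time $T$ with bounded inputs and bounded $\kappa_{ij}$. It uses no global information, and the exponent 6 cannot be lowered.

## VI. Conclusion

For the edge-adaptive dynamics (1), a common time scaling cannot guarantee bounded inputs under Assumptions 1 and 2. With the quadratic law and positive initial gains, it cannot even guarantee a finite distance traveled. Among power-law scalings with $\alpha>1$, that law guarantees bounded inputs exactly when its scaling grows at least as fast as the cube of the scaling of the gradient play.

Our counterexamples are smooth away from the NE and have limited smoothness at it. We have not determined the thresholds for $C^\infty$ or analytic costs, or for other estimation architectures.
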